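# A Short Convergence Proof for Federated Maximum-Likelihood Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jiang, Hong, Imani, Bastian, and Lan state convergence rates for the policy and the reward in federated maximum-likelihood inverse reinforcement learning (F-ML-IRL). We give a short, self-contained analysis that compares each communication round with centralized soft policy iteration under a frozen reward. It needs no ergodicity. The theorem cannot be proved exactly as printed: we show that the algorithm can diverge under its hypotheses, and that its reward rate is false for every step-size exponent σ > 1/2. We prove a corrected theorem under any one of three conditions: bounded rewards, long rounds, or a small initial step. The stated policy rate then holds for every σ, at every round and on every sample path. The stated reward rate holds for σ ≤ 1/2 and fixed round length, except that we lose a logarithm when σ = 1/2 and the reward is unbounded. For σ > 1/2 we obtain the optimal exponent.**

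***Index Terms*—Inverse Reinforcement Learning, Federated Learning, Soft Policy Iteration, Convergence Analysis**

## I. Introduction

Inverse reinforcement learning (IRL) fits a reward function to observed expert behavior. In the F-ML-IRL algorithm of Jiang *et al.* [1], each client alternates soft policy iteration with stochastic likelihood ascent. A server periodically averages the clients' Q-functions and reward parameters.

Consider $M$ rounds with aggregation period $T$, discount factor $\gamma$, and step sizes $\alpha_0/(mT+k)^\sigma$. Let $\mathcal E_M$ be the mean log-policy error and $\mathcal G_M$ the mean squared likelihood gradient, as defined in Section III. Theorem 1 of [1] asserts that, for all $\alpha_0>0$ and $\sigma\in(0,1)$,

$$\mathcal E_M=O(M^{-1}\gamma^{T-1})+O(M^{-\sigma}T^{1-\sigma}),\tag{1}$$

$$\mathcal G_M=O(M^{-1})+O(M^{-\sigma}T^{-\sigma})+O(M^{-1-\sigma}T^{1-\sigma}).\tag{2}$$

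The difficulty lies at the server. An average of Q-functions need not be the Q-function of any policy, so the policy improvement theorem does not apply to it. We apply that theorem instead to a centralized reference sequence whose reward is frozen for one round. Every client stays in a small ball around the reference, and therefore so does the average. This yields a scalar recursion for the policy error. One ascent inequality then handles the reward.

The contributions are the following.

- We prove convergence from two elementary lemmas, both proved here. We use no mixing estimate and import no result from earlier IRL analyses.
- Under an added stability condition (Assumption 3), we obtain (1) in a pathwise, last-iterate form. For fixed $T$ we obtain (2) when $\sigma<1/2$, and also when $\sigma=1/2$ and the reward is bounded.
- We show that the printed statement needs correction. Without Assumption 3, both (1) and (2) can fail. Even with it, (2) fails for $\sigma>1/2$ and is not uniform in $T$.

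Section II discusses earlier work, and Section III fixes notation. Section IV contains the whole convergence proof. The counterexamples, which that proof does not use, are in Section V and the Appendix.

## II. Background and Related Works

### A. Maximum-Likelihood IRL

Zeng *et al.* [2], [3] analyze the centralized algorithm. The gradient formula in Lemma 2, the tracking recursion in Step 1, and the passage from Q-functions to log-policies are theirs. Their reward bound after $K$ steps contains a term $K^{\sigma-1}$.

The only earlier analysis of F-ML-IRL known to us is that of [1], which uses six lemmas and several estimates from [2]. Two of its steps bear on our corrections. Its equation (50) uses the factor $(1-\gamma)/\gamma$ where its Lemma 2 supplies $\gamma/(1-\gamma)$. Its equation (66) contains a term of order $(MT)^{\sigma-1}$ that is absent from (2).

### B. Policy Iteration and Federated Optimization

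The contraction of soft policy iteration is standard [4], [5]. Lemma 1(c) uses the smoothness behind its interpretation as Newton's method [6]. At the optimum, that estimate is the soft form of the greedy-policy bound of Singh and Yee [7]. Federated Q-learning [8] averages iterates of maps that contract on the whole space, so it does not meet the difficulty described above. Oscillation of policy iteration under function approximation is well known [9]; in our divergence example, every evaluation is exact.

For the reward, we combine the usual nonconvex stochastic gradient argument [10] with the virtual average used in the analysis of local SGD [11].

## III. Federated Maximum-Likelihood IRL

### A. Problem Statement

As in the analysis of [1], the state space $\mathcal S$ and action space $\mathcal A$ are finite. The transition kernel is $P$, the initial law is $\eta$, and the reward is $r_\theta$ with $\theta\in\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean on $\mathbb R^d$ and is the sup norm on functions. For policies, set $\|\pi-\pi'\|_1=\max_s\sum_a|\pi(a|s)-\pi'(a|s)|$ and $\langle\pi,Q\rangle(s)=\sum_a\pi(a|s)Q(s,a)$.

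Write $\operatorname{lse}Q(s)=\log\sum_a e^{Q(s,a)}$, and let $\Pi Q=e^{Q-\operatorname{lse}Q}$ be the softmax policy. In a direction $D$, the derivatives of these two maps are $\langle\pi,D\rangle$ and $\pi\cdot(D-\langle\pi,D\rangle)$, where $\pi=\Pi Q$. At each state, the $\ell_1$ norm of the latter is at most the standard deviation of $D$ under $\pi$. Hence

$$\|\operatorname{lse}Q-\operatorname{lse}Q'\|,\quad \|\Pi Q-\Pi Q'\|_1,\quad \tfrac12\|\log\Pi Q-\log\Pi Q'\|\ \le\ \|Q-Q'\|.\tag{3}$$

The soft Bellman operators

$$B_\theta^\pi Q=r_\theta+\gamma P\langle\pi,Q-\log\pi\rangle,\qquad B_\theta Q=r_\theta+\gamma P\operatorname{lse}Q$$

are monotone $\gamma$-contractions. By Gibbs' inequality, $B^\pi_\theta Q\le B_\theta Q$, with equality for $\pi=\Pi Q$. Their fixed points therefore satisfy $Q^\pi_\theta\le Q^*_\theta$, and $\pi_\theta=\Pi Q^*_\theta$ is the optimal policy. One step of soft policy iteration is the map

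$$F_\theta Q=Q_\theta^{\Pi Q},$$

which fixes $Q^*_\theta$.

Client $i$ samples demonstrations from an expert policy $\pi^{E_i}$. The objective is

$$L(\theta)=\frac1N\sum_{i=1}^N l_i(\theta),\qquad l_i(\theta)=\mathbb E_{\tau\sim\pi^{E_i}}\sum_{t\ge0}\gamma^t\log\pi_\theta(a_t|s_t)\le0 .$$

The expectation is over the expert's trajectory law, as the gradient formula in [1, eq. (10)] presupposes. Fixed finite datasets are discussed at the end of Section IV.

### B. The F-ML-IRL Algorithm

Let $T\ge2$ and $\alpha_{m,k}=\alpha_0\max(1,mT+k)^{-\sigma}$. The maximum only serves to define the first step. Put $h(\theta;\tau)=\sum_t\gamma^t\nabla r_\theta(s_t,a_t)$.

Round $m$ starts from a common pair $(\bar\theta_m,\bar\pi_m)$ with Q-function $X_m=Q_{\bar\theta_m}^{\bar\pi_m}$. Suppressing $m$ in local quantities, client $i$ sets $\theta^i_0=\bar\theta_m$ and $Q^i_0=X_m$, and computes

$$\theta^i_{k+1}=\theta^i_k+\alpha_{m,k}\,g^i_k\quad(0\le k\le T-2),\qquad Q^i_k=F_{\theta^i_k}Q^i_{k-1}\quad(1\le k\le T-2).$$

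Here $g^i_k=h(\theta^i_k;\tau^E)-h(\theta^i_k;\tau^A)$, with fresh trajectories $\tau^E\sim\pi^{E_i}$ and $\tau^A\sim\Pi Q^i_k$. The server forms

$$\bar\theta_{m+1}=\frac1N\sum_i\theta^i_{T-1},\qquad \bar Q=\frac1N\sum_iQ^i_{T-2},\qquad \bar\pi_{m+1}=\Pi\bar Q ,$$

so that $X_{m+1}=F_{\bar\theta_{m+1}}\bar Q$. This is Algorithm 1 of [1], where the outputs of the round are called $\bar\theta_{(m,T)}$ and $\bar\pi_{(m,T)}$. For any fixed client $i$, the quantities in (1) and (2) are

$$\mathcal E_M=\frac1M\sum_{m=0}^{M-1}\mathbb E\big\|\log\bar\pi_{m+1}-\log\pi_{\theta^i_{m,T-1}}\big\|,\qquad \mathcal G_M=\frac1M\sum_{m=0}^{M-1}\mathbb E\|\nabla L(\bar\theta_{m+1})\|^2 .$$

## IV. Theoretical Analysis

### A. Assumptions

The first two assumptions are those of [1]. Our proof does not use the first, but all our counterexamples satisfy it.

**Assumption 1 (Ergodicity).** *Under every policy, the state chain is irreducible and aperiodic, and it mixes at a uniform geometric rate.*

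**Assumption 2 (Smooth reward).** *For all $s,a$, the map $\theta\mapsto\nabla r_\theta(s,a)$ is bounded by $L_r$ and is $L_g$-Lipschitz.*

Throughout, we write

$$G=\frac{L_r}{1-\gamma},\qquad e_m=\|X_m-Q^*_{\bar\theta_m}\|,\qquad b_m=\frac{T^{1-\sigma}}{(m+1)^{\sigma}} .$$

**Assumption 3 (Stability).** *At least one of the following holds:*

- *(a) the reward is bounded: $\sup_\theta\|r_\theta\|<\infty$;*
- *(b) the rounds are long: $2\gamma^{T-2}\le1-\gamma$;*
- *(c) the initial step is small: $2G^2\alpha_0T\big(\frac{3+e_0}{1-\gamma}\big)^T\le1$.*

Bounded rewards are also assumed in [3]. Conditions (b) and (c) concern only the algorithm's parameters, so they can be met for every reward that satisfies Assumption 2.

### B. Important Lemmas

**Lemma 1 (Soft policy iteration).** *Under Assumption 2:*

*(a) $Q^\pi_\theta$ and $Q^*_\theta$ are $G$-Lipschitz in $\theta$. In particular, so is $F_\theta Q$.*

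*(b) If $Q=Q^\pi_\theta$ for some policy $\pi$, then $Q\le F_\theta Q\le Q^*_\theta$ and $\|F_\theta Q-Q^*_\theta\|\le\gamma\|Q-Q^*_\theta\|$.*

*(c) For arbitrary $Q$ and $Q'$,*

$$\|F_\theta Q'-F_\theta Q\|\le\frac{\gamma}{1-\gamma}\big(2+\|F_\theta Q-Q\|\big)\|Q'-Q\| .$$

*Proof:* If a $\gamma$-contraction $B$ has fixed point $Y$, then for every $X$,

$$\|X-Y\|\le\frac{\|X-BX\|}{1-\gamma}.\tag{4}$$

Replacing $\theta$ by $\theta'$ changes either Bellman operator by at most $L_r\|\theta-\theta'\|$, so (4) gives (a). We now drop $\theta$.

For (b), we have $B^{\Pi Q}Q=BQ\ge B^\pi Q=Q$. Iterating the monotone map $B^{\Pi Q}$ gives $Q\le BQ\le FQ\le Q^*$. The claim follows because $\|BQ-Q^*\|\le\gamma\|Q-Q^*\|$.

For (c), let $X=FQ$. Since $X=B^{\Pi Q}X$ and $\log\Pi Q=Q-\operatorname{lse}Q$,

$$X-B^{\Pi Q'}X=\gamma P\big[\operatorname{lse}Q-\operatorname{lse}Q'+\langle\Pi Q',Q'-Q\rangle+\langle\Pi Q-\Pi Q',X-Q\rangle\big].$$

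Bound the right side by (3) and apply (4). ∎

**Lemma 2 (Likelihood gradient).** *Under Assumption 2, the function $\Phi(\theta,\pi)=\mathbb E_{\tau\sim\pi}h(\theta;\tau)$ satisfies*

$$\|\Phi(\theta,\pi)-\Phi(\theta',\pi')\|\le\frac{L_g\|\theta-\theta'\|}{1-\gamma}+\frac{L_r\|\pi-\pi'\|_1}{(1-\gamma)^2}.\tag{5}$$

*Moreover, $\nabla l_i(\theta)=\Phi(\theta,\pi^{E_i})-\Phi(\theta,\pi_\theta)$, and $\nabla L$ is Lipschitz.*

*Proof:* By induction on $t$, the laws of $(s_t,a_t)$ under $\pi$ and $\pi'$ differ in $\ell_1$ by at most $(t+1)\|\pi-\pi'\|_1$. Summing with weights $\gamma^t$ gives (5).

Let $V_\theta=\operatorname{lse}Q^*_\theta$. Then $\log\pi_\theta=r_\theta+\gamma PV_\theta-V_\theta$, and the sum defining $l_i$ telescopes to

$$l_i(\theta)=\mathbb E_{\tau\sim\pi^{E_i}}\sum_t\gamma^tr_\theta(s_t,a_t)-\mathbb E_{s\sim\eta}V_\theta(s).\tag{6}$$

Since $\gamma<1$, the implicit function theorem applies to $V_\theta=\operatorname{lse}(r_\theta+\gamma PV_\theta)$. It gives $\nabla V_\theta=\langle\pi_\theta,\nabla r_\theta+\gamma P\nabla V_\theta\rangle$. Unrolling yields $\mathbb E_\eta\nabla V_\theta=\Phi(\theta,\pi_\theta)$, which proves the gradient formula. Lipschitz continuity follows from (5), (3), and Lemma 1(a). ∎

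### C. Main Convergence Result

In this section, $C$ denotes a constant that may change from line to line. It depends only on $\gamma,\sigma,\alpha_0,L_r,L_g,e_0,L(\bar\theta_0)$ and, under Assumption 3(a), on $\sup_\theta\|r_\theta\|$ and $|\mathcal A|$. It does not depend on $m$, $M$, $T$, or $N$.

**Theorem 1.** *Let Assumptions 2 and 3 hold, and let $\sigma\in(0,1)$.*

*(i) For every round $m$ and client $i$, on every sample path,*

$$\big\|\log\bar\pi_{m+1}-\log\pi_{\theta^i_{m,T-1}}\big\|\le Cb_m .\tag{7}$$

*Consequently, $\mathcal E_M\le CM^{-\sigma}T^{1-\sigma}$.*

*(ii) Put $\ell=1$ under Assumption 3(a), and $\ell=\sum_{n=1}^{MT}n^{-2\sigma}+\sum_{m<M}b_m^3$ otherwise. Then*

$$\mathcal G_M\le C\Big(\frac1{(MT)^{\sigma}}+\frac{\ell}{(MT)^{1-\sigma}}+\frac1M\sum_{m<M}b_m^2\Big).\tag{8}$$

**Remarks:** Part (i) implies (1). To compare (8) with (2), fix $T$ and let $M\to\infty$. The last term of (8) is then $o(M^{-\sigma})$, and there are three cases.

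- If $\sigma<1/2$, or if $\sigma=1/2$ and the reward is bounded, then $\ell\le C(MT)^{1-2\sigma}$ for large $M$. Thus $\mathcal G_M\le CM^{-\sigma}T^{-\sigma}$ for large $M$. This gives (2), including the dependence of its leading term on $T$.
- If $\sigma>1/2$, then $\ell$ is bounded and $\mathcal G_M=O(M^{\sigma-1})$. Example 1 shows that this exponent is optimal.
- If $\sigma=1/2$ and the reward is unbounded, then $\mathcal G_M=O(M^{-1/2}\log M)$. This falls short of (2) by a logarithm, and we do not know whether the logarithm is necessary.

#### 1) Convergence of the policy estimate

Fix a round $m$, and abbreviate $F=F_{\bar\theta_m}$ and $Q^*=Q^*_{\bar\theta_m}$. Let

$$\beta_m=\sum_{k=0}^{T-2}\alpha_{m,k}\le\frac{2\alpha_0}{1-\sigma}\,b_m,\qquad \delta_m=2G^2\beta_m .$$

Since $\|g^i_k\|\le2G$, all local parameters of the round, and all their averages, lie within $2G\beta_m$ of $\bar\theta_m$. By Lemma 1(a), each such parameter $\theta$ satisfies

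$$\|Q^*_\theta-Q^*\|\le\delta_m,\qquad\|F_\theta Q-FQ\|\le\delta_m\quad\text{for all }Q.\tag{9}$$

**Step 1: Local updates.** Each $Q^i_k$ is the Q-function of a policy under $\theta^i_k$. By Lemma 1(a) and (b), the errors $\epsilon_k=\|Q^i_k-Q^*_{\theta^i_k}\|$ satisfy $\epsilon_{k+1}\le\gamma\epsilon_k+4G^2\alpha_{m,k}$. Iterating and using (9), we get

$$\|Q^i_k-Q^*\|\le\gamma^ke_m+3\delta_m,\qquad\text{and so}\qquad\|\bar Q-Q^*\|\le\gamma^{T-2}e_m+3\delta_m .\tag{10}$$

**Step 2: One full round.** We claim that

$$e_{m+1}\le\gamma e_m+Cb_m .\tag{11}$$

Under Assumption 3(b), this follows from (9), (10), and Lemma 1(c) with $Q=Q^*$:

$$e_{m+1}\le\|F\bar Q-Q^*\|+2\delta_m\le\frac{2\gamma}{1-\gamma}\big(\gamma^{T-2}e_m+3\delta_m\big)+2\delta_m\le\gamma e_m+Cb_m .$$

Otherwise, $T$ is bounded in terms of $\gamma$, and we use the reference sequence $R_k=F^kX_m$. By Lemma 1(b), it increases from $X_m$ toward $Q^*$, with $\|R_k-Q^*\|\le\gamma^ke_m$. In particular, $\|FR_k-R_k\|\le e_m$. Put $\Lambda=(2+e_m)/(1-\gamma)\ge2$. For every $Q$ and every parameter $\theta$ of the round, Lemma 1(c) and (9) give

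$$\|F_\theta Q-R_{k+1}\|\le\Lambda\|Q-R_k\|+\delta_m .$$

Apply this to the $T-2$ local updates and then to $X_{m+1}=F_{\bar\theta_{m+1}}\bar Q$. The averaging in between preserves the bound, because a ball centered at $R_{T-2}$ is convex. Hence

$$\|X_{m+1}-R_{T-1}\|\le(1+\Lambda+\dots+\Lambda^{T-2})\delta_m\le(\Lambda^{T-1}-1)\delta_m .$$

With (9), this yields

$$e_{m+1}\le\gamma^{T-1}e_m+\Big(\frac{2+e_m}{1-\gamma}\Big)^{T-1}\delta_m .\tag{12}$$

To deduce (11), it suffices to bound $e_m$ uniformly. Under Assumption 3(a), $e_m\le(2\sup_\theta\|r_\theta\|+\log|\mathcal A|)/(1-\gamma)$. Under Assumption 3(c), the last term of (12) is at most $1-\gamma$ whenever $e_m\le e_0+1$, because $\delta_m\le2G^2\alpha_0T$. By induction, $e_m\le e_0+1$ for all $m$.

**Step 3: Solving the recursion.** We have $b_{m-j}\le(j+1)b_m$ and $1\le(m+1)b_m$. Therefore (11) gives

$$e_m\le\gamma^me_0+C\sum_{j=1}^m\gamma^{j-1}b_{m-j}\le Cb_m .\tag{13}$$

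By (3), (9), and (10), the left side of (7) is at most $2(e_m+4\delta_m)\le Cb_m$. Averaging over $m$ completes the proof of (i). ∎

#### 2) Convergence of the global reward parameter

**Step 1: One ascent step.** Within round $m$, let $\hat\theta_k=\frac1N\sum_i\theta^i_k$. This average moves by $\alpha_{m,k}$ times a vector of norm at most $2G$. Given the past, that vector has mean

$$\mu_k=\frac1N\sum_i\big[\Phi(\theta^i_k,\pi^{E_i})-\Phi(\theta^i_k,\Pi Q^i_k)\big].$$

By Lemma 2, (3), (10), and (13), the vectors $\mu_k$, $\nabla L(\hat\theta_k)$, and $\nabla L(\bar\theta_{m+1})$ all lie within $Cb_m$ of $\nabla L(\bar\theta_m)$. Young's inequality then gives, on every sample path,

$$\nabla L(\hat\theta_k)^\top\mu_k\ge\tfrac12\|\nabla L(\bar\theta_{m+1})\|^2-Cb_m^2 .$$

Since $\nabla L$ is Lipschitz,

$$\mathbb E\big[L(\hat\theta_{k+1})-L(\hat\theta_k)\big]\ge\alpha_{m,k}\,\mathbb E\big[\nabla L(\hat\theta_k)^\top\mu_k\big]-C\alpha_{m,k}^2 .$$

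Combining the last two inequalities, we obtain

$$\tfrac12\mathbb E\|\nabla L(\bar\theta_{m+1})\|^2\le\frac{\mathbb E[L(\hat\theta_{k+1})-L(\hat\theta_k)]}{\alpha_{m,k}}+C(\alpha_{m,k}+b_m^2).\tag{14}$$

**Step 2: Summation.** Aggregation leaves $\hat\theta$ unchanged, so we may number the $K=M(T-1)\ge MT/2$ updates consecutively. Let $\alpha^{(n)}$ be the $n$th step size, and let $\Delta_n\ge0$ be the value of $-\mathbb EL(\hat\theta)$ after $n$ updates. The step sizes are nonincreasing, so summation by parts gives

$$\sum_{n<K}\frac{\Delta_n-\Delta_{n+1}}{\alpha^{(n)}}\le\frac{\max_{n\le K}\Delta_n}{\alpha^{(K-1)}}\le C(MT)^\sigma\max_{n\le K}\Delta_n .$$

We have $\max_{n\le K}\Delta_n\le C\ell$. Under Assumption 3(a), this follows from (6). In general, (14) shows that one update increases $\Delta_n$ by at most $C(\alpha_{m,k}^2+\alpha_{m,k}b_m^2)$, and these increments sum to at most $C\ell$.

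Now sum (14) over all updates, use $\sum_n\alpha^{(n)}\le C(MT)^{1-\sigma}$, and divide by $K$. The result is (8). ∎

**Finite datasets.** The proof of (i) uses nothing about the demonstrations. For a fixed finite dataset, the algorithm ascends the surrogate likelihood of [3], which is the right side of (6) with the expert expectation replaced by the empirical mean. Under Assumption 3(a) this surrogate is bounded. After subtracting a constant to make it nonpositive, the proof of (ii) applies to it unchanged.

## V. Counterexamples

All three examples satisfy Assumptions 1 and 2. Here $c$ and $C$ denote positive constants that may depend on the example.

### A. The Reward Rate

Take one state, actions $0$ and $1$, and $\gamma=1/2$. The rewards are $0$ and $f(\theta)$, with $f$ bounded, so Assumption 3(a) holds. Every evaluated Q-function has $Q(1)-Q(0)=f(\theta)$. The agent therefore plays action $1$ with probability $p=1/(1+e^{-f(\theta)})$.

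If the expert always plays $1$, then $g=Zf'(\theta)$, where $Z\in[0,2]$ has conditional mean $2(1-p)$. If the expert always plays $0$, then $g=-Z'f'(\theta)$, where $Z'\in[0,2]$ has conditional mean $2p$.

**Example 1.** *For every $\sigma>1/2$ and fixed $T$, bound (2) is false, and the exponent in $\mathcal G_M=O(M^{\sigma-1})$ cannot be improved.*

*Proof:* Take one client, whose expert plays $1$. Let $\bar\theta_0=1$ and $q>0$. Let $f(\theta)=-\theta^{-q}$ on $[1,\infty)$, cut off smoothly to the left.

Each update increases $\theta$ by an amount in $[0,2q\alpha_{m,k}\theta^{-q-1}]$. It therefore increases $\theta^{q+2}$ by at most $C\alpha_{m,k}$, and $\bar\theta_m^{\,q+2}\le CM^{1-\sigma}$ for $m\le M$. Since $L'=2(1-p)f'\ge q\theta^{-q-1}$,

$$\mathcal G_M\ge cM^{-(1-\sigma)(2q+2)/(q+2)} .$$

As $q\downarrow0$, the exponent tends to $\sigma-1$, which exceeds $-\sigma$. ∎

**Example 2.** *For no $\sigma\in(0,1)$ does (2) hold uniformly in $M$ and $T$. Some client-drift term, such as the last term of (8), is needed.*

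*Proof:* Take two clients, whose experts play $1$ and $0$. Let $f=1+\sin\theta$, $\alpha_0=1/2$, and $\bar\theta_0=0$. Then $L'=(1-2p)\cos\theta$ is bounded away from zero on $[-1,1]$.

Suppose a round starts in $[-1,1]$. The first client's distance $D$ to $\pi/2$ evolves by $D\mapsto D-\alpha_{m,k}Z\sin D$. It stays in $[0,1+\pi/2]$, where $\sin D\ge cD$. Its conditional mean at the end of the round is thus at most $3e^{-c\beta_m}$. The same holds for the second client's distance to $-\pi/2$. By Markov's inequality, $\bar\theta_{m+1}$ leaves $[-1,1]$ with conditional probability at most $3e^{-c\beta_m}$.

Choose $T=\lceil M^{1/(1-\sigma)}\rceil$, so that $\beta_m\ge cM^{1-\sigma}$ for $m<M$. With probability tending to one, all $M$ aggregates lie in $[-1,1]$. Hence $\liminf\mathcal G_M>0$, whereas every term of (2) tends to zero. ∎

### B. The Stability Condition

**Example 3.** *There is an instance with seven states, two clients, $T=5$, $\sigma=1/5$, and $\alpha_0=1$ for which $\mathcal E_M\to\infty$ and $\liminf\mathcal G_M>0$.*

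In this instance, the two clients resolve a near tie in opposite ways. Their averaged Q-function then favors a costly self-loop that neither client would choose, and the pattern repeats in every round. The Appendix gives the construction and proof.

## VI. Conclusions

Comparing a round of F-ML-IRL with frozen-reward policy iteration reduces its analysis to the recursion (11) and the ascent inequality (14). Under Assumption 3, this recovers the policy rate of [1] in a stronger form and gives the reward exponent $\min(\sigma,1-\sigma)$. The examples show that Assumption 3 cannot simply be deleted and that (2) must be modified. It remains open whether the logarithm is needed at $\sigma=1/2$ for unbounded rewards.

## Appendix: Proof of Example 3

**The instance.** Let $\gamma=1-2^{-12}$, $\lambda=1-2^{-11}$, and $\theta=(x,y)$. The states are $o,u,v_\pm,w_\pm,z$, and trajectories start at $o$. Each action has a cost $-r_\theta$ and a nonnegative weight vector $W$ on the states, of total mass $|W|\le\lambda$. Its transition law is defined by

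$$\gamma P(\cdot|s,a)=W+(\lambda-|W|)\mathbf 1_z+(\gamma-\lambda)\,\mathrm{Uniform}.$$

The uniform component ensures Assumption 1. The actions are as follows.

- *Exit* has $W=0$. It costs $16x$ at $o$, $252x$ at $u$, $63x\pm y/\sqrt x$ at $v_\pm$, $8x$ at $w_\pm$, and $0$ at $z$.
- *Go* is free. Its weights are $\frac14\mathbf 1_o$ at $u$, $\frac14\mathbf 1_u$ at $v_\pm$, and $\frac14\mathbf 1_{v_\pm}$ at $w_\pm$. At $o$ there are two free actions $\mathrm{go}_\pm$, with weights $\frac14(\mathbf 1_{v_\pm}+\mathbf 1_{w_\pm})$.
- *Loop* is available at $o$. It costs $x/2$ and has $W=\lambda\mathbf 1_o$.
- Every state has two *expert actions* $a_\pm$. They copy the weights of a free action at that state and cost $(1-\gamma)\big(x+\frac12(y\mp1)^2\big)$. Extra copies of $a_+$ equalize the number of actions across states.

These formulas apply for $x\ge1$ and $|y|\le2$. Multiply the nonlinear terms by smooth nonnegative cutoffs that equal $1$ there and vanish for $x\le1/2$ or $|y|\ge3$. Then Assumption 2 holds. The expert of client $\pm$ always plays $a_\pm$.

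Let $\rho$ be the policy that loops at $o$, exits at $z$, and goes elsewhere. Start from $\bar\pi_0=\rho$ and $\bar\theta_0=(x_0,0)$, with $x_0$ large. No constant below depends on $x_0$ or $m$. Writing $\bar\theta_m=(x_m,y_m)$, we propagate the conditions

$$x_m\ge x_0+m^{4/5},\qquad|y_m|\le x_m^{-1/3},\qquad\|\bar\pi_m-\rho\|_1\le1/x_m .\tag{15}$$

Assume (15) at round $m$. Throughout the round, $x=x_m+O(1)$. The first step size $\alpha=\alpha_{m,0}$ satisfies $cx^{-1/4}\le\alpha\le1$.

**Evaluating policies.** For a policy $\pi$ with soft value function $V$, put $J=V(z)-V$ and $q=\text{cost}+W^\top J$. The Bellman equation becomes

$$Q=\text{constant}-q,\qquad J(s)=j(s)-j(z),\qquad j=\langle\pi,q+\log\pi\rangle .$$

Recall that $|W|\le\lambda<1$ and that $W=0$ at $z$. Suppose $\pi$ is within $\zeta$ of a deterministic policy that exits at $z$. Then $J$ is obtained by propagating that policy's costs along $W$, with error $O(x\zeta+\sqrt\zeta)$. For any policy, entropy contributes only $O(1)$.

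The table lists $q/x$ up to $O(1/x)$. Its $Q_0$ column follows from (15), since $\rho$ has $J(o)=x/(2(1-\lambda))=1024x$. The later columns, and the quantity $\varepsilon$, are derived below.

| Action | Exit at the same state | $Q_0$ | $Q_1$ | $Q_2$ | $\bar Q$ |
|---|---|---|---|---|---|
| go at $u$ | $252$ | $256$ | $4$ | $4$ | $0$ |
| go at $v_\pm$ | $63$ | $64$ | $63$ | $1$ | $0$ |
| go at $w_\pm$ | $8$ | $16$ | $63/4$ | $8\mp\varepsilon$ | $0$ |
| $\mathrm{go}_\pm$ at $o$ | $16$ | $20$ | $71/4$ | $10\mp\varepsilon$ | $1$ |
| loop at $o$ | $16$ | $1024$ | $\frac12+16\lambda$ | $\frac12+16\lambda$ | $\frac12$ |

In particular, $\Pi Q_0$ exits at every state with probability $1-O(e^{-cx})$.

**The parameters.** In every evaluated Q-function, an expert action is worse than the action it copies by at least $(1-\gamma)x$. So, with conditional probability $1-O(e^{-cx})$, both of the following occur:

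- No agent trajectory of the round uses an expert action before time $x$.
- Each client's first agent trajectory begins by exiting from $o$.

Work on this event. All costs are nondecreasing in $x$, and the expert trajectory contributes $(-1,\pm1-y)$ to the gradient estimate. Hence client $\pm$ has

$$g_x\ge15\ \text{ at }k=0,\qquad g_x\ge-1\ \text{ at }k=1,2,3,\qquad g_y=\pm1-y+O(x^{-1/2}).$$

The local values of $y$ stay in $[-2,2]$. Averaging over the clients gives

$$12\alpha\le x_{m+1}-x_m\le C\alpha,\qquad|y_{m+1}|\le(1-\alpha)|y_m|+C\alpha x_m^{-1/2}\le(1-\alpha/2)x_m^{-1/3}\le x_{m+1}^{-1/3}.$$

So the first two conditions of (15) persist. Moreover, after its first update, client $\pm$ has $y=\pm\alpha+O(x^{-1/3})$. This has sign $\pm$ and magnitude at least $cx^{-1/4}$.

**The policies.** Since $\Pi Q_0$ exits everywhere up to an exponentially small error, the $Q_1$ column follows from the exit costs. At $v_\pm$, go has $q=63x+O(e^{-cx})$, while exit has $q=63x\pm y/\sqrt x$.

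Up to $O(e^{-cx})$, the policy $\Pi Q_1$ therefore exits at $o,w_\pm,z$, goes at $u$, and goes at $v_\pm$ with probability $(1\pm t)/2$. Here $t=\tanh\big(y/(2\sqrt x)\big)$ is evaluated after the first update.

Under this policy, $J(v_\pm)=(32\mp31t)x+O(1)$. This gives the $Q_2$ column with $\varepsilon=31t/4$. The sign of $\varepsilon$ is that of the client, and $|\varepsilon|x\ge cx^{1/4}$, which dominates the $O(1)$ errors.

Up to $O(e^{-cx^{1/4}})$, the policy $\Pi Q_2$ of client $+$ thus plays $\mathrm{go}_+$ at $o$, exits at $w_-$ and $z$, and goes elsewhere. It has $J(w_-)=8x+O(1)$ and $J=O(1)$ at all other states. Client $-$ is the mirror image. Averaging the two functions $Q_3$ gives the last column, and so $\|\bar\pi_{m+1}-\rho\|_1=O(e^{-cx})$. The third condition of (15) persists as well.

**Conclusion.** The failure probabilities sum to at most $C\sum_me^{-c(x_0+m^{4/5})}$, which is below $1/2$ for large $x_0$. Hence (15) holds for all $m$ with probability at least $1/2$.

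On that event, all costs are nonnegative and every state has a free action, so $Q^*_\theta=r_\theta+O(1)$. The optimal policy $\pi_\theta$ therefore gives every costly action probability $O(e^{-cx})$. In particular, the log-policy error at the loop action is at least $cx_m$, which tends to infinity. By Lemma 2, we also have $\partial_xL(\bar\theta_m)=-1+O(e^{-cx_m})$. Thus $\mathcal E_M\to\infty$ and $\liminf\mathcal G_M\ge1/2$. ∎

## References

[1] G. Jiang, S. Hong, M. Imani, N. D. Bastian, and T. Lan, "Recovering reward functions from distributed expert demonstrations via bi-level maximum-likelihood optimization," 2026. Available: www2.seas.gwu.edu/~tlan/papers/RRF_TNNLS_2026.pdf

[2] S. Zeng, C. Li, A. Garcia, and M. Hong, "Maximum-likelihood inverse reinforcement learning with finite-time guarantees," *Advances in Neural Information Processing Systems*, vol. 35, 2022.

[3] S. Zeng, M. Hong, and A. Garcia, "Structural estimation of Markov decision processes in high-dimensional state space with finite-time guarantees," arXiv:2210.01282.

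[4] M. Geist, B. Scherrer, and O. Pietquin, "A theory of regularized Markov decision processes," *International Conference on Machine Learning*, 2019.

[5] S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi, "Fast global convergence of natural policy gradient methods with entropy regularization," *Operations Research*, vol. 70, no. 4, 2022.

[6] Z. Li, C. Hu, Y. Wang, G. Zhan, J. Li, Y. Lyu, and S. E. Li, "Bridging the gap between Newton–Raphson method and regularized policy iteration," arXiv:2310.07211.

[7] S. P. Singh and R. C. Yee, "An upper bound on the loss from approximate optimal-value functions," *Machine Learning*, vol. 16, 1994.

[8] H. Jin, Y. Peng, W. Yang, S. Wang, and Z. Zhang, "Federated reinforcement learning with environment heterogeneity," *International Conference on Artificial Intelligence and Statistics*, 2022.

[9] K. Young and R. S. Sutton, "Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning," arXiv:2010.15268.

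[10] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM Journal on Optimization*, vol. 23, no. 4, 2013.

[11] S. U. Stich, "Local SGD converges fast and communicates little," *International Conference on Learning Representations*, 2019.
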